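# Cooperative Submodular Maximization Without Common Knowledge of the Objective

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team of $n\ge2$ agents each select $k$ elements and share a monotone submodular reward $f$ on the union of their selections. Malkomes et al. gave a $(1-\frac1e)^2$-approximation for agents that cannot communicate but all query the same function. We determine the price of decentralization when each agent instead queries a private monotone submodular estimate of $f$, accurate to a factor $1\pm\delta$. For every fixed $\delta\in(0,\frac12]$, the best worst-case ratio with polynomially many value queries lies between $\alpha_n-2\delta$ and $\alpha_n$, where

$$\alpha_n=1-\int_0^\infty \lambda e^{-\lambda}\Big(1-\frac1{n\lambda}\Big)_+^n\,d\lambda .$$

These constants decrease from $\alpha_2\approx0.5568$ to a limit of about $0.4925$. Our algorithm uses no identifiers, shared randomness or messages. For large $nk$, the matching bound holds even against teams with identifiers, shared randomness, $2^{cnk}$ queries per agent and $cnk$ bits of communication, where $c>0$ depends only on the margin sought over $\alpha_n$. Such teams achieve $1-\frac1e$ when $\delta=0$, so an arbitrarily small fixed disagreement costs them a constant fraction of the reward.

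**Keywords:** Cooperative agents, Submodular maximization, Common knowledge, Query complexity

## 1. INTRODUCTION

We study agents that act separately toward one goal while holding slightly different pictures of it. Foragers from one colony have a common interest in the total harvest, but each has its own experience of where food is. Underwater vehicles on a joint survey have a common mission, but each carries a map shaped by its own sensors. In both cases the members of the team agree closely on what is valuable, and they have little opportunity to settle their remaining differences.

Malkomes et al. [13] introduced a model for such teams. Each of $n$ agents picks $k$ elements without communicating, and the team is paid a monotone submodular function of the union. A central planner with polynomially many queries can guarantee a fraction $1-\frac1e$ of the optimum, and no larger constant [17, 18]. Malkomes et al. asked how near a decentralized team can come to this. In their algorithm each agent computes the greedy solution of size $nk$ and samples from it, which guarantees $(1-\frac1e)^2\approx0.3996$.

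That model contains a powerful coordination device: every agent has exactly the same oracle. Each can therefore reproduce what the others compute. If the agents are also numbered in advance, they can divide the greedy solution among themselves and match the planner.

We ask what remains when the oracles are only nearly the same. Each agent receives a monotone submodular estimate within a factor $1\pm\delta$ of the true reward. A planner holding any one of these estimates loses at most $2\delta$ in its ratio. One might expect a well-prepared team to lose about as little. We show that it loses a constant, and we find the constant.

**Contributions:** Write $t_+=\max\{t,0\}$ and

$$\alpha_n=1-\int_0^\infty \lambda e^{-\lambda}\Big(1-\frac1{n\lambda}\Big)_+^n d\lambda,\qquad 
\alpha_\infty=1-\int_0^\infty\lambda e^{-\lambda-1/\lambda}\,d\lambda. \tag{1}$$

Since $(1-t/n)_+^n$ increases to $e^{-t}$, the sequence $\alpha_n$ decreases to $\alpha_\infty$. In terms of the modified Bessel function, $\alpha_\infty=1-2K_2(2)\approx0.4925$. All of our results concern value oracles.

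- We give a polynomial-query algorithm with ratio arbitrarily close to $\alpha_n-2\delta$, for all $n\ge2$ and all $k$ (Theorem 1). The agents are indistinguishable, and they do not even need common names for the elements.
- For any $\delta>0$ and $\varepsilon>0$, and for $nk$ large, no team achieves a ratio above $\alpha_n+\varepsilon$ unless it makes $2^{\Omega(nk)}$ queries or exchanges $\Omega(nk)$ bits (Theorem 2). The team may use identifiers and shared randomness. For large teams the barrier persists when the estimates are independent and unbiased (Corollary 2).
- With unlimited queries and no communication, the optimal ratio for $\delta>0$ is $1-(1-\frac1n)^n$, up to $2\delta$ (Theorem 3).

**Table 1:** Optimal ratios for $n$ agents with identifiers and shared randomness but no communication. In the last column the worst case over all instances is taken before $\delta$ tends to zero. Indistinguishable agents achieve the same values in that column.

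| | $\delta=0$ | $\delta\to0^+$ |
|---|---|---|
| Unlimited queries | $1$ | $1-(1-\frac1n)^n$ (this paper) |
| Polynomially many queries | $1-\frac1e$ [17, 18] | $\alpha_n$ (this paper) |

Thus, once the objective is known only approximately, all prior coordination together improves the worst-case ratio by at most $2\delta$. A large team that is silent and efficient cannot guarantee half of the optimum.

## 2. RELATED WORK

The closest work is [13], whose model is the case $\delta=0$ with indistinguishable agents. Besides their algorithm, those authors showed that collisions limit their class of strategies to $1-\frac1e$ for large teams, even on modular functions. Theorem 1 improves their guarantee in their own model, although our optimality claim concerns $\delta>0$. We know of no earlier tight bound for private estimates.

Other decentralized models restrict different resources. In [16] the ground set is split among machines whose outputs are merged. In [8] agents have separate action sets and observe only some earlier decisions. In [21] agents hold different local functions and reconcile them by repeated communication.

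For a single decision maker, small errors in an oracle can make optimization hard when they destroy submodularity [10, 11]. Our estimates are submodular, so each of them can be optimized as well as $f$ can. McMeel and Yoshida [14] study how much the output of a submodular maximization algorithm changes under a small change to its input. We study the reward lost when outputs computed from nearby inputs are combined.

The gap between common knowledge and its approximations is a classical theme in distributed computing and game theory [5, 9, 19]. The chain of overlapping estimates in Section 5.1 is inspired by Rubinstein's electronic mail game [19].

Our proofs also draw on established techniques. Poisson sampling appears in work on the correlation gap [1, 4] and on convex rounding [6]. The exponential weighting of gradients in our algorithm comes from non-oblivious search [7], in the continuous form of Zhang et al. [22], and the update rule is multiplicative weights [2]. Lemma 2 is in the spirit of the duality between separate concavity and martingales that move one coordinate at a time [3]. Hiding a set inside a region where the function is symmetric follows [15, 20], and truncated products over layers of geometrically varying size appear in [12]. The new ingredients are the sharp inequality of Lemma 2, the function that makes it tight, and a construction that confines each agent to a private part of the ground set.

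## 3. PROBLEM DESCRIPTION

There are $n\ge2$ agents, each with budget $k\ge1$. Put $N=nk$, and let $\mathcal V$ be a ground set of size $m\ge N$. A *reward function* is a monotone submodular function $f:2^{\mathcal V}\to\mathbb R_+$ with $f(\emptyset)=0$. We write $f(v\mid S)=f(S\cup\{v\})-f(S)$ and $\mathrm{OPT}=\max_{|S|\le N}f(S)$.

A *$\delta$-instance* consists of reward functions $f,f_1,\dots,f_n$ such that

$$(1-\delta)f(S)\le f_i(S)\le(1+\delta)f(S)\qquad\text{for all } i \text{ and all } S\subseteq\mathcal V.$$

Agent $i$ knows $n$, $k$ and $\delta$, and may query $f_i$ on any set. It selects $S_i\subseteq\mathcal V$ with $|S_i|\le k$, and the team receives $f(\cup_iS_i)$. The *ratio* of a strategy is the infimum of $\mathbb E[f(\cup_iS_i)]/\mathrm{OPT}$ over instances with $\mathrm{OPT}>0$.

**Agent Strategies:** Our algorithms belong to a narrow class of strategies, and our lower bounds apply to a broad one.

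In an *independent strategy*, all agents run the same program with private random bits and send no messages.

In a *coordinated protocol*, agents may run different programs, share an ordering of $\mathcal V$, and share unlimited random bits. They may also write bits on a public blackboard, interleaved with their queries. The contents of the blackboard and the shared random bits determine who writes next and when writing ends. Bounds on queries and bits must hold in every execution. Local computation is unrestricted.

## 4. ALGORITHMS

An agent cannot predict which distribution its teammates will sample from. It therefore needs a criterion that it can optimize alone and that certifies the value of the union. We first derive such a criterion and then optimize it. Throughout, $\mathbf 1_A$ is the indicator vector of $A$, and $\mathbf 1_i$ is the $i$th unit vector.

### 4.1 Evaluating a distribution at a random scale

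Let $U$ be the second smallest of $n$ independent uniform variables on $[0,1]$, and define the *random scale*

$$M=\frac1{nU}.$$

For $\lambda\ge\frac1n$, write $p=\frac1{n\lambda}$ and $b_j(\lambda)=\binom njp^j(1-p)^{n-j}$, with $b_{n+1}=0$. The density of $U$ is $n(n-1)u(1-u)^{n-2}$. Hence $M$ has density $2b_2(\lambda)/\lambda$ on $[\frac1n,\infty)$.

**LEMMA 1.** $\mathbb E[1-e^{-M}]=\alpha_n$.

*Proof of Lemma 1.* The probability that $M>\lambda$ is $1$ for $\lambda<\frac1n$, and is $1-(1-p)^n-np(1-p)^{n-1}$ otherwise. In both ranges this is the derivative of $\lambda\big(1-(1-\frac1{n\lambda})_+^n\big)$. Therefore

$$\mathbb E\min\{M,\lambda\}=\lambda\Big(1-\big(1-\tfrac1{n\lambda}\big)_+^n\Big).$$

Now use $1-e^{-t}=\int_0^\infty e^{-\lambda}\min\{t,\lambda\}\,d\lambda$ and compare with (1). □

The next lemma bounds a function at a point where all agents contribute, using only points where a single agent contributes.

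**LEMMA 2.** *Let $\psi:\mathbb R_+^n\to\mathbb R$ be bounded, continuously differentiable, and concave in each coordinate separately. Then*

$$\psi\big(\tfrac1n,\dots,\tfrac1n\big)\ \ge\ \frac1n\sum_{i=1}^n\mathbb E\,\psi(M\mathbf 1_i).$$

*Proof of Lemma 2.* Let $\psi_j(\lambda)$ be the average of $\psi(\lambda\mathbf 1_A)$ over the sets $A\subseteq[n]$ of size $j$. For $i\in A$, concavity in coordinate $i$ gives

$$\lambda\,\partial_i\psi(\lambda\mathbf 1_A)\le\psi(\lambda\mathbf 1_A)-\psi(\lambda\mathbf 1_{A\setminus\{i\}}).$$

Summing over $i\in A$ and averaging over $A$ yields $\lambda\psi_j'\le j(\psi_j-\psi_{j-1})$. Direct differentiation gives $\lambda b_j'=(j+1)b_{j+1}-jb_j$.

Set $H=\sum_{j=2}^nb_j\psi_j$ on $[\frac1n,\infty)$. Combining the two relations, we get a telescoping sum:

$$\lambda H'\le\sum_{j=2}^n\big[(j+1)b_{j+1}\psi_j-jb_j\psi_{j-1}\big]=-2b_2\psi_1 .$$

We have $H(\frac1n)=\psi(\frac1n,\dots,\frac1n)$. Also $H(\lambda)\to0$ as $\lambda\to\infty$, because $\psi$ is bounded. Dividing by $\lambda$ and integrating gives

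$$\psi\big(\tfrac1n,\dots,\tfrac1n\big)\ge\int_{1/n}^\infty\frac{2b_2(\lambda)}\lambda\,\psi_1(\lambda)\,d\lambda=\mathbb E\,\psi_1(M).\qquad\square$$

For $x\in\mathbb R_+^{\mathcal V}$, let $R(x)$ contain each element $v$ independently with probability $1-e^{-x_v}$. Define $F(x)=\mathbb Ef(R(x))$, and define $F_i$ from $f_i$ in the same way. These functions are smooth and bounded, and

$$\partial_vF(x)=\mathbb E\,f(v\mid R(x)). \tag{2}$$

By monotonicity and submodularity, (2) is nonincreasing in $x$. So $F$ is concave along every nonnegative direction.

**LEMMA 3.** *Let $\pi^1,\dots,\pi^n$ be any distributions on $\mathcal V$. If each $S_i$ consists of $k$ draws from $\pi^i$, with all draws independent, then*

$$\mathbb Ef(\cup_iS_i)\ge\frac1n\sum_{i=1}^n\mathbb E\,F(MN\pi^i).$$

*Proof of Lemma 3.* Fix a set $A$. The expected value of $f$ on the union of $A$ with $j$ draws from $\pi^i$ is concave in $j$, by submodularity. By Jensen's inequality, replacing the $k$ draws by a Poisson number of draws with mean $k$ cannot increase this value.

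Make this replacement for one agent at a time. The resulting union is distributed as $R(k\sum_i\pi^i)$, so $\mathbb Ef(\cup_iS_i)\ge F(k\sum_i\pi^i)$. Now apply Lemma 2 to $\psi(a)=F(N\sum_ia_i\pi^i)$. □

### 4.2 Optimizing the distribution

Lemma 3 tells each agent to choose a distribution as if it were acting alone with the random budget $MN$. The following procedure does this. We call it MULTISCALE-SAMPLING$(\varepsilon)$.

Agent $i$ computes $\mu=\max_vf_i(\{v\})$, and selects nothing if $\mu=0$. Otherwise it gives every element weight $1$, sets $T=\lceil N\ln m/\varepsilon^2\rceil$, and repeats the following steps for $t=1,\dots,T$.

1. Let $\pi_t$ be the distribution proportional to the weights.
2. Draw a fresh copy $M_t$ of $M$ and an independent exponential variable $X_t$ of mean $1$. Put $\lambda_t=M_t-X_t$.
3. If $\lambda_t\ge0$, draw $R_t\sim R(\lambda_tN\pi_t)$ and compute $d_t(v)=f_i(v\mid R_t)$ for all $v$. Otherwise put $R_t=\emptyset$ and $d_t=0$.
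4. Multiply the weight of each $v$ by $1+\varepsilon d_t(v)/\mu$.

Finally the agent picks $\pi^i$ uniformly from $\pi_1,\dots,\pi_T$ and selects $k$ independent draws from $\pi^i$. No step depends on how the elements are named.

**THEOREM 1.** *Let $\varepsilon\in(0,1)$ and $\delta\in[0,1)$. MULTISCALE-SAMPLING$(\varepsilon)$ is an independent strategy that makes $O(mN\varepsilon^{-2}\log m)$ queries per agent. On every $\delta$-instance,*

$$\mathbb Ef(\cup_iS_i)\ge(\alpha_n-2\varepsilon-2\delta)\,\mathrm{OPT}.$$

*Proof of Theorem 1.* Each round uses at most $m+1$ queries. We may assume $\mathrm{OPT}>0$ and $\alpha_n\ge2\varepsilon$. Fix an agent $i$. Let $O$ maximize $f_i$ among sets of size $N$, and put $\mathrm{OPT}_i=f_i(O)$. Then $0\le d_t(v)\le\mu\le\mathrm{OPT}_i$.

The logarithm of the final total weight is at most $\ln m+\frac\varepsilon\mu\sum_t\langle\pi_t,d_t\rangle$. Since $\ln(1+x)\ge(1-\varepsilon)x$ on $[0,\varepsilon]$, the logarithm of the final weight of $v$ is at least $(1-\varepsilon)\frac\varepsilon\mu\sum_td_t(v)$. Hence, for every $v$,

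$$\sum_t\langle\pi_t,d_t\rangle\ge(1-\varepsilon)\sum_td_t(v)-\frac{\mu\ln m}\varepsilon .$$

Let $I_t$ indicate the event $\lambda_t\ge0$. Submodularity and monotonicity give $\sum_{v\in O}d_t(v)\ge I_t\,\mathrm{OPT}_i-f_i(R_t)$. Summing the last display over $v\in O$ and using the choice of $T$, we obtain

$$\sum_t\big[f_i(R_t)+N\langle\pi_t,d_t\rangle\big]\ge(1-\varepsilon)\,\mathrm{OPT}_i\sum_tI_t-\varepsilon T\,\mathrm{OPT}_i. \tag{3}$$

Condition on $\pi_t$ and put $\phi(\lambda)=F_i(\lambda N\pi_t)$, so that $\phi(0)=0$. By (2), the $t$th bracket in (3) has expectation $\phi(\lambda)+\phi'(\lambda)$ given $\lambda_t=\lambda\ge0$. It is zero when $\lambda_t<0$. Given $M_t$, its expectation is therefore

$$\int_0^{M_t}e^{\lambda-M_t}\big(\phi(\lambda)+\phi'(\lambda)\big)\,d\lambda=\phi(M_t).$$

By Lemma 1, $\mathbb EI_t=\mathbb E[1-e^{-M}]=\alpha_n$. Taking expectations in (3) and dividing by $T$ gives

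$$\mathbb E\,F_i(MN\pi^i)\ge(\alpha_n-2\varepsilon)\,\mathrm{OPT}_i,$$

where $M$ is independent of $\pi^i$.

Now $F\ge F_i/(1+\delta)$ and $\mathrm{OPT}_i\ge(1-\delta)\mathrm{OPT}$. Applying Lemma 3 conditionally on $\pi^1,\dots,\pi^n$, we conclude that

$$\mathbb Ef(\cup_iS_i)\ge\frac{1-\delta}{1+\delta}(\alpha_n-2\varepsilon)\,\mathrm{OPT}\ge(\alpha_n-2\varepsilon-2\delta)\,\mathrm{OPT}.\qquad\square$$

## 5. LOWER BOUNDS

We now show that far more capable teams cannot improve on $\alpha_n$.

**THEOREM 2.** *For every $\varepsilon\in(0,1)$ there are $c,C,N_0>0$ with the following property. Let $\delta\in(0,\frac12]$, $n\ge2$ and $N=nk\ge N_0$. Then there is a size $m\le e^{C/\delta}N$ such that every coordinated protocol with at most $2^{cN}$ queries per agent and at most $cN$ bits of communication has*

$$\mathbb Ef(\cup_iS_i)\le(\alpha_n+\varepsilon)\,\mathrm{OPT}$$

*on some $\delta$-instance with $m$ elements.*

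The construction has two parts. The first arranges that, at every level of value worth choosing, almost all the elements an agent sees belong to a class private to its group. The second makes these classes good individually but poor in combination.

### 5.1 A ladder of estimates

Put $q=1-\delta$, and fix integers $r\ge2$, $\kappa\ge2r$, $L\ge1$ and $s\ge1$. A *ladder* is a uniformly random partition of a set $\mathcal U$ into the following parts. The partition determines a weight function $w$.

| Part | Size | Weight of each element |
|---|---|---|
| $Y$ | $s$ | $1$ |
| $B_{\ell,g}$, for $0\le\ell<L$ and $g\in[r]$ | $s\kappa^{\ell+1}$ | $q^\ell$ |
| $Z$ | $s\kappa^{L+1}$ | $q^L$ |

The total size is $|\mathcal U|\le3s\kappa^{L+1}$. Let $B_g=\cup_\ell B_{\ell,g}$ be the *class* of group $g$. Let $H_g=Y\cup\bigcup_{h\ne g}B_h$ be the set of elements *hidden* from group $g$.

Define $w_g$ to equal $qw$ on $\bigcup_{h\ne g}B_h$ and to equal $w$ elsewhere. Thus each group slightly undervalues the classes of the other groups. The weight of a set is the sum of the weights of its elements.

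**LEMMA 4.** *Let $\rho=r/\kappa$, and condition on $w_g$. Every fixed set $A$ satisfies $\Pr[A\subseteq H_g]\le\rho^{|A|}$. Every fixed set $S$ satisfies*

$$\mathbb E\,e^{w_g(S\cap H_g)}\le e^{2\rho\,w_g(S)}.$$

*Proof of Lemma 4.* The level sets of $w_g$ are

$$D_0=B_{0,g}\cup Y,\qquad D_\ell=B_{\ell,g}\cup\bigcup_{h\ne g}B_{\ell-1,h}\quad(0<\ell<L),\qquad D_L=Z\cup\bigcup_{h\ne g}B_{L-1,h}.$$

Given these sets, the intersections $H_g\cap D_\ell$ are independent. Each is a uniformly random subset of $D_\ell$ of a fixed size, which is at most $\rho|D_\ell|$. This proves the first claim.

For the second claim, expand the product below and apply the first claim to each term:

$$\mathbb E\prod_{v\in S}\Big(1+(e^{w_g(v)}-1)\mathbf 1[v\in H_g]\Big)\le\prod_{v\in S}\Big(1+\rho(e^{w_g(v)}-1)\Big).$$

Finally, $e^x-1\le2x$ on $[0,1]$. □

### 5.2 A reward that penalizes mixing

For $a\in\mathbb R_+^r$, define

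$$\Gamma_0(a)=\int_0^\infty\lambda e^{-\lambda}\prod_{g=1}^r\Big(1-\frac{a_g}\lambda\Big)_+d\lambda .$$

On each axis, $\Gamma_0(t\mathbf 1_g)=e^{-t}$. When $r=n$, we also have $1-\Gamma_0(\frac1n,\dots,\frac1n)=\alpha_n$. By Lemma 1, the function $1-\Gamma_0$ therefore makes the two sides of Lemma 2 equal.

We modify this function so that small amounts of the other classes cannot be detected, and we add a hidden optimum. For $\eta\in(0,1)$, let $\bar a_g=(a_g-\eta)_+$ and define

$$\Gamma(a)=e^{-\sum_g\min\{a_g,\eta\}}\,\Gamma_0(\bar a),\qquad G(y)=e^{-\min\{y,\eta\}}\big(1-(y-\eta)_+\big)_+,$$

$$\Psi(a,y,z)=\min\big\{1-\eta,\ 1-e^{-z}G(y)\Gamma(a)\big\},\qquad\sigma(t)=\min\{1-\eta,\ 1-e^{-t}\}.$$

**LEMMA 5.** *The function $\Psi$ on $\mathbb R_+^{r+2}$ has the following properties.*

1. *$\Psi(0)=0$. For every coordinate $j$ and every $t\ge0$, the increment $\Psi(x+t\mathbf 1_j)-\Psi(x)$ is nonnegative and nonincreasing in $x$.*
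2. *If $y\le\eta$ and at most one $a_g$ exceeds $\eta$, then $\Psi(a,y,z)=\sigma(\sum_ga_g+y+z)$.*
3. *$\Psi(0,1,0)=1-\eta$, and $\Psi(a,0,0)\le1-\Gamma_0(a)+r\eta$.*
4. *$\Psi(qx)\ge q\Psi(x)$, and $\Psi(x+t\mathbf 1_j)\le\Psi(x)+t$.*

*Proof of Lemma 5.* (1) Fix $g$ and let $P(\lambda)=\prod_{h\ne g}(1-\bar a_h/\lambda)_+$. The right derivative of $-\Gamma$ in $a_g$ is $e^{-\sum_h\min\{a_h,\eta\}}J(a)$, where

$$J(a)=\begin{cases}\int_0^\infty\lambda e^{-\lambda}P(\lambda)\,d\lambda&a_g<\eta;\\[2pt]\int_{\bar a_g}^\infty e^{-\lambda}P(\lambda)\,d\lambda&a_g\ge\eta.\end{cases}$$

Each branch is nonnegative and nonincreasing in $a$. When $a_g$ reaches $\eta$, the value of $J$ drops by

$$\int_0^\infty(\lambda-1)e^{-\lambda}P(\lambda)\,d\lambda=\int_0^\infty(\lambda-1)e^{-\lambda}\big(P(\lambda)-P(1)\big)\,d\lambda .$$

This is nonnegative because $P$ is nondecreasing. So the right derivative of $-\Gamma$ is nonnegative and nonincreasing in $a$ everywhere. By integration, the same is true of $\Gamma(a)-\Gamma(a+t\mathbf 1_g)$.

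The functions $G(y)$ and $e^{-z}$ are convex and nonincreasing, so their decrements have this property too. The three factors are nonnegative, nonincreasing, and depend on disjoint variables. Hence the increments of $\Psi_0=1-e^{-z}G\Gamma$ are nonnegative and nonincreasing.

Truncation preserves this. Indeed, an increment of $\Psi$ at $x$ is the minimum of the corresponding increment of $\Psi_0$ and $(1-\eta-\Psi_0(x))_+$. The identity $\Psi(0)=0$ is immediate.

(2) Here $\bar a$ lies on an axis, so $\Gamma(a)=e^{-\sum_ga_g}$. Also $G(y)=e^{-y}$.

(3) We have $G(1)=\eta e^{-\eta}\le\eta$, and $\Gamma(a)\ge e^{-r\eta}\Gamma_0(a)\ge\Gamma_0(a)-r\eta$.

(4) By part 1 and continuity, $\Psi$ is concave along every ray from the origin. This gives the first inequality. By part 2, the initial slope on each axis is $1$. Therefore $\Psi(x+t\mathbf 1_j)-\Psi(x)\le\Psi(t\mathbf 1_j)\le t$. □

### 5.3 Bounding the reward of a protocol

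*Proof of Theorem 2.* Choose

$$r_0=\Big\lceil\frac{32}{\varepsilon^2}\Big\rceil,\qquad\eta=\frac\varepsilon{10r_0},\qquad W=1+\ln\frac1\eta,\qquad\kappa=\Big\lceil\frac{4r_0W}\eta\Big\rceil,\qquad c=\frac\eta4 .$$

These constants depend only on $\varepsilon$. Take a ladder with $r=\min\{n,r_0\}$, $s=N$ and $L=\lceil\delta^{-1}\ln(1/\eta)\rceil$, and let $\mathcal V=\mathcal U$. Then $q^L\le\eta$. Also $m\le3N\kappa^{L+1}\le e^{C/\delta}N$ for a suitable $C=C(\varepsilon)$.

Divide the agents into $r$ groups as evenly as possible, and let $\theta_g$ be the fraction of the agents in group $g$.

**The instance.** For a weight function $u$, put

$$f^u(S)=\Psi\Big(\frac{u(S\cap B_1)}N,\dots,\frac{u(S\cap B_r)}N,\frac{u(S\cap Y)}N,\frac{u(S\cap Z)}N\Big).$$

Adding a new element $v$ to $S$ raises one argument by $u(v)/N$. So $f^u$ is a reward function, by Lemma 5(1).

The true reward is $f=f^w$, and every agent in group $g$ receives the estimate $f^{w_g}$. Since $qw\le w_g\le w$, monotonicity and Lemma 5(4) give $(1-\delta)f\le f^{w_g}\le f$. This is therefore a $\delta$-instance. By Lemma 5(3), $\mathrm{OPT}=f(Y)=1-\eta$.

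**Safe sets.** Define the *ideal oracle* $\tilde f_g(S)=\sigma(w_g(S)/N)$. It depends on the ladder only through $w_g$.

Given $S$, let $S^\circ$ be its longest prefix, in a fixed ordering of $\mathcal V$, with $w_g(S^\circ)\le WN$. Call $S$ *safe for $g$* if $w_g(S^\circ\cap H_g)\le\eta N$. If $S$ is determined by $w_g$, then so is $S^\circ$. In that case Lemma 4 and Markov's inequality give

$$\Pr[S\text{ is not safe for }g]\le e^{2\rho WN-\eta N}\le e^{-\eta N/2}. \tag{4}$$

We claim that $f^{w_g}(S)=\tilde f_g(S)$ whenever $S$ is safe for $g$. The two functions agree on $S^\circ$ by Lemma 5(2). If $S^\circ\ne S$, then $w_g(S^\circ)>WN-1\ge N\ln(1/\eta)$. Both functions then take their maximum value $1-\eta$ on $S^\circ$, and hence on $S$.

**Replaying the protocol.** Fix all random bits of the protocol. There are at most $2^{cN}$ complete blackboard transcripts. For each transcript $\tau$, replay every agent as follows. Reveal $\tau$ to the agent bit by bit, regardless of what it would write itself, and answer its queries with the ideal oracle of its group. If it would exceed its query budget or fails to make a legal selection, stop it and take its selection to be empty.

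For a fixed $\tau$, each query made by group $g$ in this replay is determined by $w_g$. So is the union of the group's selections. Over all transcripts and groups, there are at most

$$2^{cN}(n2^{cN}+r)\le2N4^{cN}$$

such sets. By (4), all of them are safe for their groups, except with probability at most $2N4^{cN}e^{-\eta N/2}$. This is at most $\eta$ once $N\ge N_0(\varepsilon)$, because $\ln 4<2$.

Suppose that all these sets are safe, and let $\tau$ be the transcript of the real execution. By induction on its queries, each agent receives the same answers in the real execution as in its replay against $\tau$. It therefore makes the same selection. In particular, the union $S^g$ of the real selections of group $g$ is safe for $g$.

**The reward.** We have $w_g(S^g)\le|S^g|\le\theta_gN\le WN$, so $(S^g)^\circ=S^g$. Safety then gives

$$w(S^g\cap H_g)\le\eta N/q\le2\eta N.$$

The selected elements of $Z$ have total weight at most $q^LN\le\eta N$. By Lemma 5(4), replacing each $S^g$ by $S^g\cap B_g$ lowers the reward by at most $(2r+1)\eta$. What remains has value at most

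$$\Psi(\theta,0,0)\le1-\Gamma_0(\theta)+r\eta .$$

The failure event adds at most $\eta$ to the expected reward. Dividing by $\mathrm{OPT}=1-\eta$ adds at most another $\eta$, since the reward never exceeds $1-\eta$. Averaging over the ladder and the random bits, we obtain

$$\frac{\mathbb Ef(\cup_iS_i)}{\mathrm{OPT}}\le1-\Gamma_0(\theta)+(3r+3)\eta\le1-\Gamma_0(\theta)+\frac\varepsilon2. \tag{5}$$

This derivation is valid for any fixed assignment of the agents to the $r$ groups.

If $n\le r_0$, then every $\theta_g$ equals $\frac1n$, and $1-\Gamma_0(\theta)=\alpha_n$.

Otherwise $r=r_0$ and every $\theta_g\le2/r$. For $t\ge0$ we have $0\le e^{-t}-(1-t)_+\le t^{3/2}$. Comparing products one factor at a time gives

$$\prod_g(1-\theta_g/\lambda)_+\ge e^{-1/\lambda}-\lambda^{-3/2}\sum_g\theta_g^{3/2}.$$

Since $\int_0^\infty\lambda^{-1/2}e^{-\lambda}d\lambda<2$, it follows that

$$1-\Gamma_0(\theta)\le\alpha_\infty+2\sqrt{2/r}\le\alpha_\infty+\frac\varepsilon2. \tag{6}$$

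As $\alpha_\infty\le\alpha_n$, the right side of (5) is at most $\alpha_n+\varepsilon$ in both cases. Some fixed ladder does no better than the average. □

**COROLLARY 1.** *Fix $n\ge2$ and $\delta\in(0,\frac12]$. The supremum of the ratios achievable for all $k$ and $m$ with $\mathrm{poly}(m)$ queries lies in $[\alpha_n-2\delta,\ \alpha_n]$. This holds both for independent strategies and for coordinated protocols with $o(N)$ bits of communication.*

*Proof of Corollary 1.* The lower endpoint follows from Theorem 1. For the upper endpoint, fix $\varepsilon$ and let $k\to\infty$ in Theorem 2. Since $m=O(N)$, both resource bounds of that theorem eventually hold. □

The disagreement may also vanish as the instance grows. Taking $\delta=C/\ln N$ in Theorem 2 gives $m\le N^2$. The barrier thus holds with $\delta=O(1/\log m)$ against $2^{c\sqrt m}$ queries.

The communication bound has the right order on these instances. One agent can post its greedy solution of size $N$ using $\lceil\log_2\binom mN\rceil$ bits, which is $O(N)$ for fixed $\varepsilon$ and $\delta$. By dividing that set, the team obtains $1-\frac1e-2\delta$.

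For large teams, the estimates need not be assigned by an adversary.

**COROLLARY 2.** *Let $\varepsilon\in(0,1)$ and $\delta\in(0,\frac12]$, and let $n$ be sufficiently large in terms of $\varepsilon$. For every $k$ and every protocol with the resources of Theorem 2, there is a distribution $\mathcal D$ over reward functions on at most $e^{2C/\delta}N$ elements with the following properties. Every function in its support is within a factor $1\pm\delta$ of its mean $f$. If $f_1,\dots,f_n$ are drawn independently from $\mathcal D$, then $\mathbb Ef(\cup_iS_i)\le(\alpha_\infty+2\varepsilon)\,\mathrm{OPT}$.*

*Proof of Corollary 2.* Take $n\ge\max\{N_0,r_0^2/\varepsilon\}$, and use the construction above with $\delta/2$ in place of $\delta$. Let $\mathcal D$ be uniform on $f^{w_1},\dots,f^{w_r}$.

These functions and their mean $f$ all lie between $(1-\frac\delta2)f^w$ and $f^w$. So each is within a factor $1\pm\delta$ of $f$. Moreover $f\le f^w$ and $f(Y)=1-\eta$, so (5) also holds for this $f$.

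Independent draws assign the agents to groups uniformly at random. By Chebyshev's inequality and a union bound, some $\theta_g$ exceeds $2/r$ with probability at most $r^2/n\le\varepsilon$. Otherwise (6) applies. Averaging over the assignment and then fixing a ladder proves the claim. □

## 6. UNLIMITED COMPUTATION

The constant $\alpha_n$ reflects both disagreement and limited computation. The ladder also lets us measure the effect of disagreement alone. Put $\beta_n=1-(1-\frac1n)^n$.

**THEOREM 3.** *Let $n\ge2$, $k\ge1$ and $\delta\in(0,\frac12]$, and allow unlimited queries. There is an independent strategy with ratio at least $\beta_n-2\delta$. No coordinated protocol without communication has ratio greater than $\beta_n$ over ground sets of all sizes.*

*Proof of Theorem 3.* Let agent $i$ find a set $O_i$ of size $N$ that maximizes $f_i$, and select a uniformly random $k$-subset of it. Then $f(O_i)\ge(1-2\delta)\mathrm{OPT}$. Each element of $O_i$ is selected with probability $\frac1n$. For any fixed set $A$, submodularity gives

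$$\mathbb Ef(A\cup S_i)-f(A)\ge\frac{f(A\cup O_i)-f(A)}n\ge\frac{(1-2\delta)\mathrm{OPT}-f(A)}n .$$

Applying this to the agents in turn yields $\mathbb Ef(\cup_iS_i)\ge\beta_n(1-2\delta)\mathrm{OPT}$.

For the converse, fix $\varepsilon\in(0,1)$. Take a ladder with $r=n$, $s=1$, $\kappa\ge2n/\varepsilon$ and $q^L\le\varepsilon/2$. Replace each $j\in\mathcal U$ by a block $V_j$ of $N$ elements. For a weight function $u$ on $\mathcal U$, define

$$f^u(S)=1-\prod_{j\in\mathcal U}\Big(1-u(j)\frac{|S\cap V_j|}N\Big).$$

The map $x\mapsto1-\prod_j(1-x_j)$ has nonnegative, nonincreasing increments on the unit cube. As in Section 5, it follows that $f=f^w$ and $f_i=f^{w_i}$ form a $\delta$-instance. The block indexed by $Y$ shows that $\mathrm{OPT}=1$.

Fix the random bits. Then $S_i$ is determined by $w_i$. By Lemma 4, each element of $S_i$ lies in a block indexed by $H_i$ with probability at most $\varepsilon/2$. Delete these elements from $S_i$, along with those in blocks indexed by $Z$. An element of $V_j$ contributes at most $w(j)/N$, so the expected total loss is at most $\varepsilon$.

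After the deletions, only agent $i$ has elements in blocks indexed by $B_i$. The factors for these blocks have product at least $1-k/N=1-\frac1n$. The remaining reward is therefore at most $\beta_n$. Averaging over the random bits, some fixed ladder gives expected reward at most $\beta_n+\varepsilon$, and $\varepsilon$ was arbitrary. □

Using each agent's greedy set in place of $O_i$ gives the natural extension of the algorithm of [13] to private estimates. The same argument guarantees $(1-\frac1e)\beta_n-2\delta$ for it. The product $(1-\frac1e)\beta_n$ is below $0.475$ for every $n\ge2$, whereas $\alpha_n>0.492$. So the optimal ratio is strictly larger than the product of the ratios for computation alone and disagreement alone.

## 7. CONCLUSION

We determined the optimal ratio, up to $2\delta$, for agents that maximize a monotone submodular reward from private $\delta$-accurate submodular estimates without communicating. It is $\alpha_n$ with polynomially many queries and $1-(1-\frac1n)^n$ with unlimited queries. In both cases, indistinguishable agents come within $2\delta$ of the best team that coordinates in advance.

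Our query lower bound needs $\delta$ of order at least $1/\log m$. We leave open how small $\delta$ must be, as a function of $m$, before the ratio $1-\frac1e$ can be recovered.
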